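# Two Dirichlet solves in place of a Neumann solve: a restrictive preconditioner for the five-point Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the restrictively preconditioned conjugate gradient method of Bai and Wang can be improved when only the two diagonal blocks may be inverted. The matrix is the five-point Laplacian on a plane grid domain without holes. Its nodes are split into two sets, the first connected and each component of the second touching the boundary. We prove that two successive solves with the second block, combined with explicit local weights, approximate the inverse of its Neumann matrix within the factor 64/13, whatever the size and shape of the sets. On Bai and Wang's strip partition, with exact block solves and the strip taken first, the resulting preconditioner gives a condition number below 32 for every stepsize $h$. In contrast, any Schur complement preconditioner that is a sum of semidefinite terms, each made of at most one solve and local matrices of range $r$, gives a condition number of order at least $1/((r+1)h)$.

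*MSC:* 65F10; 65F50; 65N55

*Keywords:* Block two-by-two matrix; Restrictive preconditioner; Schur complement; Domain decomposition; Lower bound

## 1. Introduction

For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $\|x\|_X=(x^TXx)^{1/2}$, and $\kappa(\cdot)$ denotes the ratio of the largest to the smallest eigenvalue. Consider the symmetric positive definite system

$$Ax=b,\qquad A=\begin{bmatrix}B&E\\E^T&C\end{bmatrix},\qquad B\in\mathbb R^{m\times m},\quad C\in\mathbb R^{\ell\times\ell},\tag{1.1}$$

with Schur complement $S=C-E^TB^{-1}E$.

Building on [3], Bai and Wang [4] solve (1.1) by *restrictively preconditioned conjugate gradient* (RPCG) methods. Their block Jacobi version, BJ-RPCG, has the preconditioner

$$M=\begin{bmatrix}\widehat B&E\\E^T&\widehat S+E^T\widehat B^{-1}E\end{bmatrix},\tag{1.2}$$

and their approximate blocks satisfy

$$(1-\nu)\widehat B\preceq B\preceq\widehat B,\qquad(1-\nu)\widehat C\preceq C\preceq\widehat C.\tag{1.3}$$

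Their convergence theorems concern $\widehat S=\widehat C-E^T\widehat B^{-1}E$ and require the Cauchy–Buniakowskii–Schwarz constant $\gamma$ to lie below a threshold $\Gamma(\nu)\le\sqrt{1-\nu}$. For computation they propose two choices:

- (a) $\widehat S=\widehat C$;
- (b) $\widehat S=\widehat C-E^TGE$, with $G$ sparse.

Only (a) avoids inverting a new matrix. However, with exact blocks it gives $\kappa(M^{-1}A)=1/(1-\gamma^2)$, and $1-\gamma^2=O(h)$ for the Laplacian on the partition used in their experiments. We ask whether the solvers for $B$ and $C$ can remove this dependence on $h$.

The classical remedies need another solver. The Neumann–Dirichlet method [5] inverts the Neumann matrix of a subdomain, and methods of this kind have been analysed on irregular plane subdomains, with constants depending on their geometry [12]. Other methods apply a fractional power of an interface Laplacian [1,9].

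The closest earlier result that we know for Dirichlet solves alone comes from the biharmonic equation. On smooth or convex domains, the $L^2$ norm of a harmonic function is equivalent to the $H^{-1/2}$ norm of its trace; see Glowinski and Pironneau [11] and Peisker [14]. Two Dirichlet solves therefore imitate a Neumann solve for boundary data. That argument rests on $H^2$ regularity, and its constants depend on the domain.

Here we prove, for the five-point Laplacian, an equivalence that needs no regularity, covers all right-hand sides, and has the absolute constant 64/13. Its only hypotheses are the connectivity conditions in the abstract. If the first set is disconnected, each additional component produces at most one outlying eigenvalue.

The construction combines two known devices. One is Doob's transform by a positive harmonic function. The other is the "solve, multiply, solve" form of Elman's BFBt preconditioner [10] and of the reciprocal preconditioner [8]. We also use Thomson's principle and planar duality; see [13]. The new step is a coercivity estimate for stream functions on the square grid. It is in the spirit of Chelkak's shape-independent estimates for discrete harmonic measures and extremal lengths [7], but does not use them.

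Section 2 describes the approximate Neumann inverse and proves the equivalence. Section 3 gives the resulting RPCG method and its convergence theorem, allowing inexact block solves. Section 4 proves the mesh-independent bound and the lower bound on the partition of [4]. Section 5 contains concluding remarks.

## 2. General description of the approximate Neumann inverse

Connectivity in $\mathbb Z^2$ refers to the edges between nearest neighbours $u\sim v$. Let $\Omega_h\subset\mathbb Z^2$ be finite, and call the nodes outside it *exterior*. From now on $A$ is the five-point Laplacian on $\Omega_h$, with 4 on the diagonal and $-1$ for each pair of neighbours. The blocks in (1.1) correspond to a partition of $\Omega_h$ into nonempty sets $\mathcal P_B$ and $\mathcal P_C$.

We assume throughout that

- the set of exterior nodes is connected;
- every component of $\mathcal P_C$ contains a node with an exterior neighbour.

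We denote the number of components of $\mathcal P_B$ by $d+1$.

Define $g:\mathbb Z^2\to\mathbb R$ by

$$g=0\ \text{ on }\mathcal P_B,\qquad g=1\ \text{ at exterior nodes},\qquad 4g_u=\sum_{v\sim u}g_v\quad(u\in\mathcal P_C).\tag{2.1}$$

Computing $g$ takes one solve with $C$. By the maximum principle, $0<g\le1$ on $\mathcal P_C$. Let $D=\operatorname{diag}(g_u)_{u\in\mathcal P_C}$.

Let $\mathcal E$ be the set of edges with an endpoint in $\mathcal P_C$ and no endpoint in $\mathcal P_B$, each with a fixed orientation. For $e=(u,v)\in\mathcal E$ and $\varphi\in\mathbb R^\ell$, extended by zero, put

$$(\nabla\varphi)_e=\varphi_u-\varphi_v,\qquad w_e=g_ug_v,\qquad W=\operatorname{diag}(w_e).$$

The five-point matrices

$$L_k=\nabla^TW^k\nabla,\qquad k=0,1,2,$$

are positive definite. The matrix $L_0$ is the *Neumann matrix* of $\mathcal P_C$: it is obtained from $C$ by subtracting from each diagonal entry the number of neighbours in $\mathcal P_B$.

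By (2.1), the diagonal entries of $L_1$ are $4g_u^2$. Hence $L_1=DCD$, and the matrix

$$Z=L_1^{-1}L_2L_1^{-1}=(DCD)^{-1}L_2(DCD)^{-1}\tag{2.2}$$

can be applied by two solves with $C$.

**Theorem 2.1.** *Under the above assumptions,*

(i) *every eigenvalue of $ZL_0$ is at least 1;*

(ii) *at most $d$ eigenvalues of $ZL_0$ exceed $c_0:=64/13$.*

*In particular, if $\mathcal P_B$ is connected, then $L_0^{-1}\preceq Z\preceq c_0L_0^{-1}$.*

**Proof.** We begin with (i). For $f\in\mathbb R^\ell$ define the flows

$$j=W\nabla L_1^{-1}f,\qquad j^*=\nabla L_0^{-1}f,\qquad\delta=j-j^*.$$

Since $\nabla^Tj=\nabla^Tj^*=f$, we have $\nabla^T\delta=0$, and so $\delta^Tj^*=0$. Therefore

$$f^TZf=\|j\|_2^2=f^TL_0^{-1}f+\|\delta\|_2^2,\tag{2.3}$$

which gives (i).

For (ii), we construct a vector that is orthogonal to $j$ and close in direction to $\delta$.

*Step 1: the stream function.* Extend $\delta$ by zero to all other edges of $\mathbb Z^2$. Its divergence then vanishes on $\Omega_h$ and sums to zero over the exterior nodes. Route these exterior divergences to one exterior node along fixed exterior paths. This gives a divergence-free flow on $\mathbb Z^2$ that depends linearly on $f$.

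Hence there is a function $\psi$ on the unit cells, unique up to a constant, such that

$$\delta_e=\psi_{e+}-\psi_{e-},$$

where $e+$ and $e-$ are the cells to the left and right of $e$.

The flow vanishes on every edge meeting $\mathcal P_B$. Thus $\psi$ is constant on the cells that have a corner in a given component of $\mathcal P_B$. Normalize one of these $d+1$ constants to zero. The others then vanish for all $f$ in a subspace of codimension at most $d$, and we take $f$ in this subspace.

Call a cell *full* if it has no corner in $\mathcal P_B$. Then $\psi$ vanishes on all cells that are not full.

*Step 2: the test vector.* For a cell $F$ with corners $v_1,v_2,v_3,v_4$ in cyclic order, put

$$\tau_F=g_{v_1}g_{v_3}+g_{v_2}g_{v_4}.$$

Let $e=(u,v)\in\mathcal E$ be a side of $F$, and let $u'\sim u$ and $v'\sim v$ be the other two corners. Then

$$a_{e,F}:=\frac{\tau_F}{w_e}=\frac{g_{u'}}{g_u}+\frac{g_{v'}}{g_v}.\tag{2.4}$$

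This number is nonnegative, and positive if $F$ is full. Write $a_e^\pm=a_{e,e\pm}$ and $\bar a_e=a_e^++a_e^-$, and define

$$t_e=a_e^+\psi_{e+}-a_e^-\psi_{e-},\qquad e\in\mathcal E.$$

The flow $Wt$ has the stream function $\tau\psi$, which vanishes on both sides of every edge meeting $\mathcal P_B$. Hence $\nabla^TWt=0$, and

$$j^Tt=0.\tag{2.5}$$

At every node $u$ with $g_u>0$ we have

$$\sum_{v\sim u}g_v/g_u\le4.\tag{2.6}$$

This follows from (2.1) on $\mathcal P_C$, and from $g\le1$ at exterior nodes. Applying (2.6) at both ends of $e$ gives

$$\bar a_e\le8-\frac{g_v}{g_u}-\frac{g_u}{g_v}\le6.\tag{2.7}$$

*Step 3: coercivity.* On each edge,

$$2\delta_et_e=\bar a_e\delta_e^2+(a_e^+-a_e^-)(\psi_{e+}^2-\psi_{e-}^2).$$

Summing over $\mathcal E$, we obtain

$$2\delta^Tt=\sum_e\bar a_e\delta_e^2+\sum_{F\text{ full}}c_F\psi_F^2,\qquad c_F=\sum_{e\in\mathcal E,\ e\subset F}(a_{e,F}-a_{e,F'}),\tag{2.8}$$

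where $F'$ is the cell across $e$ from $F$.

We use (2.4) to split $c_F$ among the corners of $F$. Let $u$ be a corner, let $u_1,u_2$ be its neighbours in $F$, and let $u_3,u_4$ be its neighbours opposite to $u_1,u_2$, respectively. Put $\rho_i=g_{u_i}/g_u$. At $u$, the side $uu_1$ contributes $\rho_2-\rho_4$ if it belongs to $\mathcal E$, and the side $uu_2$ contributes $\rho_1-\rho_3$ if it belongs to $\mathcal E$.

The total contribution of $u$ is at least $2(\rho_1+\rho_2-2)$:

- If both sides belong to $\mathcal E$, this is (2.6).
- If, say, $uu_1\notin\mathcal E$, then $u$ and $u_1$ are exterior. So $\rho_1=1$ and all $\rho_i\le1$. The contribution is $1-\rho_3$ or $0$, whereas $\rho_1+\rho_2-2\le0$.

Put $\eta_{uv}=g_u/g_v+g_v/g_u-2\ge0$. Adding the four corners yields

$$c_F\ge2\sum_{uv\text{ a side of }F}\eta_{uv}.$$

On the other hand, (2.4) and the Cauchy–Schwarz inequality give

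$$\frac{(a_{e,F}-2)^2}{a_{e,F}}\le\frac{(g_{u'}/g_u-1)^2}{g_{u'}/g_u}+\frac{(g_{v'}/g_v-1)^2}{g_{v'}/g_v}=\eta_{uu'}+\eta_{vv'}.$$

When this is summed over the sides $e\in\mathcal E$ of $F$, each $\eta$ occurs at most twice, so the sum is at most $c_F$. Thus (2.8) implies

$$2\delta^Tt\ge\sum_e(\bar a_e\delta_e^2+\Phi_e),\qquad\Phi_e=\sum_{F\supset e,\ F\text{ full}}\frac{(a_{e,F}-2)^2}{a_{e,F}}\psi_F^2.\tag{2.9}$$

*Step 4: an estimate on each edge.* We claim that

$$(t_e-2\delta_e)^2+9\delta_e^2\le6(\bar a_e\delta_e^2+\Phi_e).\tag{2.10}$$

Because $t_e-2\delta_e=(a_e^+-2)\psi_{e+}-(a_e^--2)\psi_{e-}$, the Cauchy–Schwarz inequality gives

$$(t_e-2\delta_e)^2\le\bar a_e\Phi_e.$$

Together with (2.7), this proves (2.10) when $\bar a_e\ge3/2$.

When $\bar a_e<3/2$, we have $|a_e^\pm-2|\ge2-\bar a_e$, so the same inequality also gives $\delta_e^2\le\bar a_e\Phi_e/(2-\bar a_e)^2$. For every real $a$,

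$$4(2-a)^2-a(9-6a)=10a^2-25a+16>0.$$

Hence $(9-6\bar a_e)\delta_e^2\le4\Phi_e$. As $(t_e-2\delta_e)^2\le2\Phi_e$ in this case, (2.10) follows again.

Now (2.9) and (2.10) give $\|t-2\delta\|_2^2+9\|\delta\|_2^2\le12\delta^Tt$, that is,

$$\|\delta-t/8\|_2^2\le\tfrac{51}{64}\|\delta\|_2^2.$$

By (2.5),

$$\|\delta\|_2^2=j^T\delta=j^T(\delta-t/8)\le\sqrt{51/64}\,\|j\|_2\|\delta\|_2.$$

Substitution in (2.3) yields $f^TL_0^{-1}f\ge\frac{13}{64}f^TZf$. This holds on a subspace of codimension at most $d$, so (ii) follows from the Courant–Fischer theorem. $\square$

Two examples show how much room Theorem 2.1 leaves. In both, $\mathcal P_C$ is surrounded by a square ring of nodes. All of these belong to $\mathcal P_B$ except one non-corner node, which is exterior, as is everything beyond the ring.

**Example 2.1.** Let $\mathcal P_C$ consist of the four corners of a cell, so that $d=0$. In cyclic order, $g$ is proportional to $(7,2,1,2)$, and the weights of the sides are proportional to $(7,1,1,7)$. The flow $j=(7,-1,-1,7)$ around the cell, with zero on the edge to the exterior, is of the form $W\nabla\varphi$. The corresponding $j^*$ is $(4,-4,-4,4)$. Hence $c_0$ cannot be replaced by a number smaller than $25/16$.

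**Example 2.2.** Let $\mathcal P_C$ be a square ring of $\ell\ge8$ nodes whose inside belongs to $\mathcal P_B$, so that $d=1$. Number the nodes by their distance along the ring from the node opposite the opening. Then $g_1=2g_0$ and $g_{k+1}=4g_k-g_{k-1}\ge2g_k$.

Let $e$ be an edge at node 0. The resistances $1/w$ around the ring add up to at most $8/(3w_e)$. If $f$ is a unit dipole across $e$, at least $3/8$ of the flow $j$ therefore passes through the other $\ell-1$ edges. Thus $f^TZf\ge9(\ell-1)/64$, while $f^TL_0^{-1}f\le1$. The outlying eigenvalue allowed by (ii) can be arbitrarily large.

## 3. The restrictive preconditioner

We add a third choice to (a) and (b):

- (c) $\widehat S^{-1}=(D\widehat CD)^{-1}L_2(D\widehat CD)^{-1}$.

With this choice, the equation $Mz=r$ is solved blockwise as follows:

- $t=\widehat B^{-1}r^{(1)}$;
- $\varphi=D^{-1}\widehat C^{-1}D^{-1}(r^{(2)}-E^Tt)$;
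- $z^{(2)}=D^{-1}\widehat C^{-1}D^{-1}L_2\varphi$;
- $z^{(1)}=t-\widehat B^{-1}Ez^{(2)}$.

**Method 3.1** (THE BJ-RPCG(c) METHOD).

1. Compute $g$ from (2.1), and form $D$ and $L_2$.
2. Choose $x_0$ and run the preconditioned conjugate gradient iteration for (1.1), solving each equation $Mz_k=r_k$ by the four formulas above.

Each step uses two solves with $\widehat B$ and two with $\widehat C$. This is one solve more than BJ-RPCG(a), and three fewer than the block symmetric Gauss–Seidel version in [4].

The quantity $x^TAx$ is the sum of the squared differences of $x$ over all edges. Dropping the edges outside $\mathcal E$ shows that $L_0\preceq S$. Let $\sigma\ge1$ be the least number such that

$$S\preceq\sigma L_0.$$

This is the condition number of the exact Neumann–Dirichlet method, that is, of (1.2) with $\widehat B=B$ and $\widehat S=L_0$.

**Theorem 3.1.** *Let the assumptions of Section 2 and (1.3) hold. Let $g_{\min}$ be the minimum of $g$ on $\mathcal P_C$, and suppose that $\varepsilon:=\nu/g_{\min}<1$. Put*

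$$\chi=\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^2,\qquad\kappa_*=c_0\sigma\chi^2.$$

*Then, for choice (c), all eigenvalues of $M^{-1}A$ are at least $1/\chi$, and at most $d$ of them exceed $c_0\sigma\chi$. For $k\ge d$, the iterates of Method 3.1 satisfy*

$$\|x_k-x^*\|_A\le2\left(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\right)^{k-d}\|x_0-x^*\|_A,\qquad x^*=A^{-1}b.\tag{3.1}$$

**Proof.** Put $\widehat L_1=D\widehat CD$. Since $g_{\min}^2\le w_e\le1$, we have $L_2\preceq L_1$ and $g_{\min}^2L_0\preceq L_1$. By (1.3),

$$\|(L_1^{-1}-\widehat L_1^{-1})f\|_{L_2}\le\nu\|f\|_{L_1^{-1}}\le\varepsilon\|f\|_{L_0^{-1}}.$$

Theorem 2.1 and the triangle inequality now show that all eigenvalues of $\widehat S^{-1}L_0$ are at least $(1-\varepsilon)^2$, and that at most $d$ exceed $c_0(1+\varepsilon)^2$. Hence $(1-\varepsilon)^2\widehat S\preceq S$, and

$$z^TSz\le c_0\sigma(1+\varepsilon)^2z^T\widehat Sz\tag{3.2}$$

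on a subspace of codimension at most $d$.

Next, $\Delta=C-L_0$ is diagonal and nonnegative. If $\mathbf 1$ is the vector of ones, then (2.1) reads $Cg=L_0\mathbf 1$ on $\mathcal P_C$, so $C^{-1}\Delta\mathbf 1=\mathbf 1-g$. The nonnegative matrix $C^{-1}\Delta$ therefore has spectral radius at most $1-g_{\min}$. This gives $g_{\min}C\preceq L_0\preceq S$, and so

$$\|(B^{-1}-\widehat B^{-1})Ez\|_B\le\nu\|Ez\|_{B^{-1}}\le\nu\|z\|_C\le\varepsilon\|z\|_S.\tag{3.3}$$

For $x=(y^T,z^T)^T$ we have

$$x^TAx=\|y+B^{-1}Ez\|_B^2+\|z\|_S^2,\qquad x^TMx=\|y+\widehat B^{-1}Ez\|_{\widehat B}^2+\|z\|_{\widehat S}^2.$$

Put $Q(x)=\|y+\widehat B^{-1}Ez\|_B^2+\|z\|_S^2$. By (3.3),

$$(1-\varepsilon)^2x^TAx\le Q(x)\le(1+\varepsilon)^2x^TAx.$$

Since $\nu\le\varepsilon$, we also have $Q(x)\ge(1-\varepsilon)^2x^TMx$ for all $x$. Whenever (3.2) holds, $Q(x)\le c_0\sigma(1+\varepsilon)^2x^TMx$. These inequalities prove the eigenvalue bounds.

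Finally, take the Chebyshev residual polynomial of degree $k-d$ for $[1/\chi,c_0\sigma\chi]$, and multiply it by $1-\lambda/\lambda_i$ for each outlying eigenvalue $\lambda_i$. These factors have modulus at most one on the interval. The minimizing property of conjugate gradients [2] gives (3.1). $\square$

In particular, with exact block solves and connected $\mathcal P_B$, the condition number of Method 3.1 is less than five times that of the Neumann–Dirichlet method.

## 4. The model problem

Let $\Omega_h=\{1,\dots,N\}^2$, where $h^{-1}=N+1\ge16$ is a multiple of 8. The partition in [4, Section 5] consists, from bottom to top, of a rectangle of $p$ rows, a strip of $s$ rows and a rectangle of $q$ rows, with

$$p=\frac1{2h},\qquad s=\frac1{8h},\qquad q=\frac3{8h}-1.$$

The strip forms one block and the two rectangles form the other. In [4] the rectangles come first. We treat both orders.

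### 4.1. Two successive solves

**Theorem 4.1.** *For this partition, let $M$ be given by (1.2) and choice (c), with $\widehat B=B$ and $\widehat C=C$.*

(i) *If $\mathcal P_B$ is the strip, then $\kappa(M^{-1}A)<32$.*

(ii) *If $\mathcal P_C$ is the strip, then all eigenvalues of $M^{-1}A$, except possibly the largest, lie in $[1,38]$.*

*In both cases, $\|x_k-x^*\|_A\le2(0.73)^{k-1}\|x_0-x^*\|_A$ for $k\ge1$.*

**Proof.** We have $d=0$ in (i) and $d=1$ in (ii). By Theorem 3.1 it suffices to bound $\sigma$.

The horizontal sine transform decouples the energy into the forms

$$\sum_j(x_{j+1}-x_j)^2+(2\cosh\xi-2)\sum_jx_j^2,\qquad\sinh\frac\xi2=\sin\frac{i\pi h}2,\quad1\le i\le N.$$

Since $h\le1/16$, we have $\xi\ge3h$. Minimizers with prescribed end values are combinations of $e^{j\xi}$ and $e^{-j\xi}$.

Fix a mode, and let $\zeta\in\mathbb R^2$ hold the values of $z$ in the two rows of $\mathcal P_C$ adjacent to $\mathcal P_B$. The least energy on the edges meeting $\mathcal P_B$ equals $z^T(S-L_0)z$, and is a quadratic form $\zeta^T\Lambda_B\zeta$. Let $\zeta^T\Lambda_C\zeta$ be the minimum of $z^TL_0z$ for given $\zeta$. Then $\sigma-1$ is at most the largest value of $\lambda_{\max}(\Lambda_B)/\lambda_{\min}(\Lambda_C)$ over all modes.

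Put $\omega=\cosh\xi-1=\sinh\xi\tanh(\xi/2)$. In case (i), the eigenvalues are

$$\Lambda_B:\quad\sinh\xi\tanh\tfrac{(s+1)\xi}2-\omega,\qquad\sinh\xi\coth\tfrac{(s+1)\xi}2-\omega;$$

$$\Lambda_C:\quad\sinh\xi\coth(p\xi)+\omega,\qquad\sinh\xi\coth(q\xi)+\omega.$$

Hence $\sigma\le1+\coth(3/16)<6.4$, and $c_0\sigma<32$.

In case (ii), they are

$$\Lambda_B:\quad\sinh\xi\coth((p+1)\xi)-\omega,\qquad\sinh\xi\coth((q+1)\xi)-\omega;$$

$$\Lambda_C:\quad\sinh\xi\tanh\tfrac{(s-1)\xi}2+\omega,\qquad\sinh\xi\coth\tfrac{(s-1)\xi}2+\omega.$$

Subadditivity of $\tanh$ gives $\lambda_{\min}(\Lambda_C)\ge\sinh\xi\tanh(s\xi/2)$. Hence $\sigma\le1+\coth(9/8)\coth(3/16)<7.7$, and $c_0\sigma<38$. The error bound follows from (3.1). $\square$

In case (i), comparison with a linear function of the row index gives $g_{\min}\ge h$. By Theorem 3.1, the condition number therefore stays bounded for inexact solves with $\nu\le h/2$. The stationary inner iterations of [4, Section 4] reach this accuracy in $O(\log(1/h))$ sweeps if their contraction factor is independent of $h$.

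### 4.2. A lower bound for one stage of solves

Say that $F\in\mathbb R^{\ell\times\ell}$ has *range* $r$ if $F_{uv}=0$ whenever $\|u-v\|_\infty>r$. Consider the positive definite matrices

$$T=\sum_iF_i^TH_i^{-1}F_i,\qquad H_i\in\{I,C\},\quad F_i\text{ of range }r.\tag{4.1}$$

The number of terms and the entries of the $F_i$ are unrestricted and may depend on $h$. Thus (4.1) allows arbitrary local weights and any number of solves in parallel, but no solve uses the result of another.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for the model partition in either order and every positive definite $T$ of the form (4.1),*

$$\kappa(TS)\ge\frac c{(r+1)h}.$$

*The same bound holds for $\kappa(M^{-1}A)$ when $\widehat B=B$ and $\widehat S=T^{-1}$.*

The bound has the same form as the known one for Schwarz methods with small overlap [6], but here the local operators are arbitrary.

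**Proof.** Put $R=r+1$. We may assume $R\le s/8$, since otherwise the claim holds for $c\le1/64$. Scale $T$ so that $\lambda_{\max}(TS)=1$. Then

$$T\preceq S^{-1}\preceq L_0^{-1}.\tag{4.2}$$

Let $j_0\in\{p,p+1\}$ be the row of $\mathcal P_C$ next to the lower interface. Starting from its left end, choose consecutive segments $J_1,\dots,J_K$ of $R$ nodes each, where $K=\lfloor N/R\rfloor\ge8$. Let $f_k$ be the indicator vector of $J_k$, and let $f=\sum_kf_k$. For each $k$ choose $k'\in\{1,\dots,K\}$ with $|k-k'|=4$.

Define the cut-off functions

$$\vartheta_k(u)=\min\{1,\ \max\{0,\ 2-\operatorname{dist}_\infty(u,J_k)/R\}\}.$$

We claim that, with an absolute constant $c_1$ and pointwise products,

$$\sum_k\|\vartheta_kz\|_H^2\le c_1\|z\|_H^2,\qquad H\in\{I,C\}.\tag{4.3}$$

Each node lies in at most six of the supports, which proves this for $H=I$. For $H=C$, extend $z$ by zero. On an edge $uv$ with $\vartheta_k(u)>0$, the squared difference of $\vartheta_kz$ is at most

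$$2(z_u-z_v)^2+2z_u^2/R^2.$$

The supports meet $\mathcal P_C$ only in the $2R$ rows next to the lower interface. Since $z$ vanishes across that interface, summation along columns bounds the sum of $z_u^2$ over these rows by $4R^2\|z\|_C^2$. This proves (4.3).

Now fix a term $F^TH^{-1}F$ of (4.1). The function $\vartheta_k$ equals 1 on the support of $Ff_k$ and 0 on the support of $Ff_{k'}$. Hence

$$(Ff)^Tz=\sum_k\big(F(f_k-f_{k'})\big)^T(\vartheta_kz).$$

By the Cauchy–Schwarz inequality and (4.3),

$$\|Ff\|_{H^{-1}}^2\le c_1\sum_k\|F(f_k-f_{k'})\|_{H^{-1}}^2.$$

Adding the terms and using (4.2), we get

$$f^TTf\le c_1\sum_k\|f_k-f_{k'}\|_{L_0^{-1}}^2.$$

The nodes of $J_k$ and $J_{k'}$ can be paired by $R$ disjoint, nested U-shaped paths in $\mathcal P_C$, each of length at most $7R$. Summing differences along these paths gives $|(f_k-f_{k'})^Tz|^2\le7R^2\|z\|_{L_0}^2$. Therefore

$$f^TTf\le7c_1KR^2\le7c_1R/h.\tag{4.4}$$

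Finally, let $x$ have the entries $\sin(\pi ih)\sin(\pi jh)$, and let $z$ be its restriction to $\mathcal P_C$. Then $z^TSz\le x^TAx\le\pi^2/2$. The support of $f$ covers at least half of row $j_0$, and $\sin(\pi j_0h)\ge\cos(\pi h)$. So $f^Tz\ge c_2/h$ with an absolute constant $c_2>0$, and

$$f^TS^{-1}f\ge\frac{(f^Tz)^2}{z^TSz}\ge\frac{2c_2^2}{\pi^2h^2}.$$

Comparison with (4.4) gives $\lambda_{\min}(TS)=O(Rh)$, which is the first assertion. The second follows because the spectrum of $M^{-1}A$ contains that of $TS$ when $\widehat B=B$. $\square$

Choice (a) with exact blocks is the case $T=C^{-1}$. Since $\lambda_{\max}(C^{-1}S)\le1$, we obtain $1-\gamma^2=\lambda_{\min}(C^{-1}S)=O(h)$. The hypothesis $\gamma<\Gamma(\nu)$ of [4] thus already forces $\nu=O(h)$ on this problem, which is the order of inner accuracy used after Theorem 4.1.

## 5. Conclusion and remarks

For the five-point Laplacian, under the connectivity assumptions of Section 2 with $d=0$, two Dirichlet solves approximate a Neumann solve within a factor smaller than five on a subdomain of any shape. The best possible factor for (2.2) lies between $25/16$ and $64/13$. On the partition of Bai and Wang, with sufficiently accurate block solves, one additional solve per step makes the convergence rate of BJ-RPCG(a) independent of the mesh. No choice of the form (4.1) with bounded range gives a bounded condition number.

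If $0\le\theta\le\theta_{\max}$, the five-point matrix of $-\mu\Delta u+\theta u$ on the square lies between $\mu A$ and $(\mu+\theta_{\max}/8)A$, because $A\succeq8h^2I$. The preconditioner of Theorem 4.1(i), built from the Laplacian blocks, then remains mesh independent. The two test potentials in [4] are unbounded and are not covered by this remark.

The analysis assumes exact arithmetic and an exact $g$, which can be exponentially small in long thin channels. The constant $\sigma$, unlike $c_0$, depends on the interface. Step 3 of the proof of Theorem 2.1 uses the square grid and constant coefficients, and we leave open whether that theorem extends to variable coefficients of bounded contrast.
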